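# Specialization of one-pass SGD in nearly quadratic networks with nearly orthonormal teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic network cannot identify the hidden units of its teacher, because a rotational symmetry connects them to a continuous manifold of zero-loss solutions. We break this symmetry with a smooth even activation $\sigma$ satisfying $\operatorname{Var}\sigma''\le\frac12(\mathbb E\sigma'')^2$ and $\mathbb E\sigma^{(4)}\neq0$. Inputs are Gaussian and hidden units have unit norm.

Suppose that student and teacher have the same width $p^*$, and that the teacher is orthonormal with equal output weights, up to an error inverse-polynomial in $p^*$. We prove that every local minimum of the population risk with positive output weights is a copy of the teacher. With output weights fixed to one, one-pass SGD with isotropic gradient noise recovers all hidden units from polynomially many samples, from any initialization. No added noise is needed if the teacher and the initial student are orthonormal bases of the input space, and either the labels are noisy or $\sigma$ is a polynomial.

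The landscape result proves, for these teachers and positive output weights, a conjecture of Ge, Lee and Ma on the sum of second- and fourth-order tensor losses. We also show that the conjecture fails on open sets of linearly independent teachers with overlaps $O((p^*)^{-1/4}\sqrt{\log p^*})$, at every student width $p\ge p^*$.

## 1 Introduction

We consider a two-layer student with $p$ hidden units, trained with the square loss on data from a teacher with $p^*$ hidden units. For the quadratic activation, Bocchi, Regimbeau, Lucibello, Saglietti and Cammarota [1] describe a manifold of zero-loss solutions generated by rotations of the hidden units. On this manifold the student reproduces the teacher's output without recovering its units. They leave open the connection with *specialization*, the alignment of each student unit with one teacher unit. We study two aspects of it:

1. **Symmetry breaking.** If the activation is not exactly quadratic, the manifold is no longer flat. Does learning lead from it to the teacher's units in polynomial time?
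2. **Overparameterization.** If breaking the symmetry creates traps, does a wider student remove them?

Specialization has been studied since Saad and Solla [2], through equations for the overlaps that were made rigorous in [3]; see [4] for its time scale at extensive width. These equations do not by themselves give global convergence. For ReLU, spurious minima exist already for orthonormal teachers with $p=p^*=6$ [5]. Benign landscapes are known for two ReLU units [6] and, with a skip connection, for teachers of rank at most two [7]. Purely quadratic networks are much better understood [8, 9], but the symmetry is then exact.

At general width, recovery has been obtained by changing the training problem. Ren and Lee [10] train a wider student layer by layer. Li, Ma and Zhang [11] reach a small loss by truncated gradient descent with polynomial overparameterization. Ge, Lee and Ma [12] design a new objective with a benign landscape.

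Ge, Lee and Ma also observed that SGD on the square loss succeeds at matched width if the student uses only the second and fourth Hermite components of ReLU. They conjectured that this loss has no spurious local minima under mild, unspecified assumptions on the teacher. Their student is a quadratic network with a quartic perturbation, so their conjecture is an instance of our first question.

In this work we prove polynomial-time specialization for an explicit class of nearly quadratic even activations, for nearly orthonormal teachers and $p=p^*$ (Theorem 1). The class does not shrink as the width grows. The proof rests on a global description of the landscape (Theorem 2), which establishes the conjecture for nearly orthonormal teachers with nearly equal weights and students with positive weights. We then show that positivity is necessary and that the tolerance on the teacher's overlaps must be inverse-polynomial. Beyond that tolerance there can be traps at every student width (Theorem 3).

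The closest mathematical precedent concerns an infinitesimal quartic perturbation. The problem then formally reduces to maximizing the entrywise $\ell^4$ norm on the orthogonal group [13]. Jin [14] proved, using a rank-two ascent direction, that its local maxima are signed permutations. The last test direction in our proof deforms such a rank-two rotation to students that are not orthogonal.

## 2 The model

Let $x\sim\mathcal N(0,I_N)$ and $N\ge p^*\ge2$. The teacher, the student and the population risk are

$$
y(x)=\sum_{l=1}^{p^*}a_l^*\,\sigma(w_l^*\cdot x),\qquad
\hat y(x)=\sum_{k=1}^{p}a_k\,\sigma(w_k\cdot x),\qquad
\mathcal R=\tfrac12\,\mathbb E(\hat y-y)^2 .
$$

All $w_k$ and $w_l^*$ are unit vectors. As in [1], the overlaps are $\rho_{kl}=w_k\cdot w_l^*$ and $Q_{kk'}=w_k\cdot w_{k'}$. The output weights are either *fixed*, meaning $a_k=a_l^*=1$, or *free* parameters of the student.

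**Assumption A.** The activation is even and smooth, and all its derivatives have polynomial growth. For $Z\sim\mathcal N(0,1)$,

$$
\mathbb E\sigma(Z)=0,\qquad \mathbb E\sigma''(Z)=1,\qquad \operatorname{Var}\sigma''(Z)\le\tfrac12,\qquad \mathbb E\sigma^{(4)}(Z)\ne0 .
$$

The second condition fixes the scale. The first is no restriction for fixed weights and $p=p^*$. After centering and scaling, the class contains $\cos(\omega z)$ for $0<\omega\le0.9$. It also contains $z^2+t\,f(z)$ for small $t\neq0$, whenever $f$ is even, has the same regularity, and satisfies $\mathbb Ef^{(4)}(Z)\ne0$.

An important example is

$$
\sigma_\theta(z)=\tfrac12(z^2-1)+\tfrac{\theta}{24}(z^4-6z^2+3),
$$

for which

$$
\mathcal R=\frac14\Big\|\sum_ka_kw_k^{\otimes2}-\sum_la^*_lw_l^{*\otimes2}\Big\|_F^2+\frac{\theta^2}{48}\Big\|\sum_ka_kw_k^{\otimes4}-\sum_la^*_lw_l^{*\otimes4}\Big\|_F^2. \tag{1}
$$

Assumption A holds for $0<|\theta|\le1$. At $|\theta|=1$, Eq. (1) is the objective $f'$ of [12], up to a positive factor and an additive constant. At $\theta=0$, with an orthonormal teacher and unit weights, every orthonormal basis of the teacher's span has zero risk. This is the manifold of [1] for $p=p^*$.

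A *copy of the teacher* is obtained by permuting its units and changing the signs of some $w_l^*$. Distances are taken in the product metric on the parameters $(a,w)$. The letters $c,C$ denote positive constants that depend only on $\sigma$ and on the label noise $\Delta$ introduced below.

## 3 Online learning

For the dynamics we take $p=p^*$ and fixed output weights. Each step uses a fresh input $x$ with label $y(x)+\sqrt\Delta\,\zeta$, where $\zeta\sim\mathcal N(0,1)$ and $\Delta\ge0$. The update is

$$
w_k\leftarrow\frac{w_k-\eta G_k}{|w_k-\eta G_k|},\qquad
G_k=(I-w_kw_k^\top)\Big[\big(\hat y-y-\sqrt\Delta\,\zeta\big)\,\sigma'(w_k\cdot x)\,x+\nu\,\omega_k\Big]. \tag{2}
$$

The $\omega_k$ are fresh standard Gaussian vectors. The choice $\nu=0$ is plain spherical one-pass SGD, and $\nu=1$ adds isotropic noise.

**Initialization of the student network.** For $\nu=1$ the initialization is arbitrary. For $\nu=0$ we take $Q(0)=I$, as in [1]. Neither choice uses information about the teacher.

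## 4 Results

### 4.1 Specialization during learning

**Theorem 1.** *Let Assumption A hold, let $p=p^*$, and let the output weights be fixed. Suppose that one of the following holds.*

*(a) $\nu=1$, and $|w_l^*\cdot w_{l'}^*|\le c\,(p^*)^{-C}$ for $l\ne l'$. The initialization is arbitrary.*

*(b) $\nu=0$, $N=p^*$, the teacher is orthonormal, and $Q(0)=I$. Moreover, $\Delta>0$ or $\sigma$ is a polynomial.*

*Let $\delta\in(0,1)$ and $0<\eta\le c\,(\delta/N)^C$. After $M=\lceil\eta^{-2}\rceil$ steps of (2), the student is within distance $\delta$ of a copy of the teacher with probability at least $1-\delta$.*

In case (b), the student starts at an arbitrary point of the zero-loss manifold of the quadratic network, possibly at a saddle of $\mathcal R$. The sampling noise is enough to bring it to the teacher's units.

That isotropic noise escapes strict saddles in polynomial time is due to Ge, Huang, Jin and Yuan [15]. The use of sampling noise for this purpose appears in [16]. Appendix A.3 gives a direct proof covering both cases.

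### 4.2 Landscape

Define the residual field on the unit sphere by

$$
V(u)=\mathbb E\big[(\hat y-y)\,\sigma(u\cdot x)\big].
$$

Then $\partial_{a_k}\mathcal R=V(w_k)$, and the spherical gradient of $\mathcal R$ in $w_k$ is $a_k\nabla V(w_k)$. Let $\mathcal H(\xi)$ be the second derivative of $\mathcal R$ when each $w_k$ moves along a great circle with velocity $\xi_k\perp w_k$.

We call a student **$\tau$-stable** if

$$
|\nabla V(w_k)|\le\tau\ \text{ for all }k,\qquad \mathcal H(\xi)\ge-\tau\sum_ka_k|\xi_k|^2\ \text{ for all }\xi .
$$

For free weights we also require $a_k>0$ and $|V(w_k)|\le\tau$ for all $k$.

**Nearly orthonormal teachers.** For these teachers, stability forces specialization.

**Theorem 2.** *Let Assumption A hold and $p=p^*$, with fixed or free output weights. There is $\tau_0=c\,(p^*)^{-C}$ with the following property. Suppose that $|w_l^*\cdot w^*_{l'}|\le\tau_0$ for $l\neq l'$ and $|a_l^*-1|\le\tau_0$ for all $l$. Then, for $0\le\tau\le\tau_0$, every $\tau$-stable student is within distance $C\sqrt{p^*}\,\tau$ of a copy of the teacher.*

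*In particular, every critical point with positive output weights is a copy of the teacher or has a direction of strictly negative curvature.*

The tolerance does not depend on $N$. Teachers with independent uniform directions and unit weights therefore satisfy it with high probability once $N\ge C(p^*)^{C}$.

Positivity cannot be dropped. For an orthonormal teacher with unit weights, the student

$$
w_1=w_2=w_1^*,\quad a_1=2,\quad a_2=-1,\qquad w_k=w_k^*,\quad a_k=1\quad(k\ge3) \tag{3}
$$

is a local minimum with positive risk (Appendix A.4).

**Traps at every width.** Near-orthonormality cannot be replaced by general position, or even by overlaps that tend to zero.

**Theorem 3.** *Consider the risk (1) with free output weights and any $\theta\neq0$. Let $m=4^j$ with $j\ge1$, $p^*=35\,m(m+2)$ and $N\ge p^*$. There is a nonempty open set of teachers, which includes teachers with all $a_l^*=1$, with the following properties.*

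*(i) The $w_l^*$ are linearly independent, and $|w_l^*\cdot w_{l'}^*|\le C(p^*)^{-1/4}\sqrt{\log p^*}$ for $l\ne l'$.*

*(ii) For every $p\ge p^*$, the risk has a local minimum, not necessarily strict, with positive output weights and $\mathcal R>0$.*

Thus, for the Ge–Lee–Ma objective, the overlap below which all spurious minima with positive weights disappear lies between two inverse powers of $p^*$, at the widths of Theorem 3.

## 5 Discussion

The failure of specialization described in [1] requires the symmetry to be exact. At matched width and for a nearly orthonormal teacher, every activation satisfying Assumption A leaves the copies of the teacher as the only minima with positive weights. This holds however small the non-quadratic part is.

Whether symmetry breaking leads to the teacher depends on the teacher's geometry. In Theorem 3, an arbitrarily small quartic term creates local minima that no amount of overparameterization removes. Those teachers are ill-conditioned despite their small overlaps. We make no claim about how often a random initialization reaches their traps.

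Several cases are not covered here: orthonormal teachers with $p>p^*$, substantially unequal teacher weights, unconstrained norms, and plain SGD with $N>p^*$. We have not optimized the exponents, so the sharp specialization time also remains to be determined.

## Appendix

We write $K=p^*$ throughout.

### A.1 Gradient and Hessian

For unit vectors with $u\cdot u'=s$, the Hermite expansion gives

$$
\mathbb E[\sigma(u\cdot x)\sigma(u'\cdot x)]=\kappa(s)=\tfrac12s^2+\phi(s).
$$

Here $\phi(s)=\frac\gamma4s^4+\cdots$ is an even series with nonnegative coefficients, $\gamma>0$, and $\phi''(1)=\operatorname{Var}\sigma''\le\frac12$. The function $\psi(s)=\phi'(s)/s$ increases with $|s|$, and

$$
\gamma s^2\le\psi(s)\le\tfrac13\phi''(s)\le\tfrac16s^2,\qquad s^2\le2\kappa(s)\le2\kappa(1)s^2\le\tfrac{13}{12}s^2. \tag{4}
$$

In particular $(1-|s|)|\phi'(s)|\le s^2/24$. The kernel is smooth on $[-1,1]$. For bounded output weights, derivatives of $\mathcal R$ of any fixed order are therefore bounded by $CK^C$, independently of $N$.

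Take an orthonormal teacher $e_1,\dots,e_K$ with unit weights, and let $P$ project onto its span. Define

$$
m_k=\sum_l\rho_{kl}^2,\qquad h_k=\sum_l\rho_{kl}\phi'(\rho_{kl})\in[0,\tfrac16],\qquad F_k=\sum_l\phi'(\rho_{kl})e_l-h_kw_k,
$$

$$
r_k=\sum_{k'\ne k}a_{k'}Q_{kk'}^2,\qquad \bar r_k=\sum_{k'\ne k}a_{k'}Q_{kk'}\kappa'(Q_{kk'}).
$$

For positive weights, $\bar r_k\ge r_k$. Let $\Gamma_{kk'}=a_ka_{k'}\kappa'(Q_{kk'})$ for $k\neq k'$, and $\Gamma_{kk}=a_k(h_k-\bar r_k)$.

Differentiating $\mathcal R=\frac12\sum a_ka_{k'}\kappa(Q_{kk'})-\sum a_k\kappa(\rho_{kl})+\text{const}$ gives

$$
g_k:=\nabla V(w_k)=\sum_{k'\ne k}a_{k'}\kappa'(Q_{kk'})w_{k'}-\bar r_kw_k-F_k-(Pw_k-m_kw_k), \tag{5}
$$

$$
\begin{aligned}
\mathcal H(\xi)={}&\sum_{k,k'}\Gamma_{kk'}\,\xi_k\cdot\xi_{k'}+\sum_{k<k'}a_ka_{k'}\kappa''(Q_{kk'})\dot Q_{kk'}^2-\sum_{k,l}a_k\phi''(\rho_{kl})(\xi_k\cdot e_l)^2\\
&+\sum_ka_k\big(m_k|\xi_k|^2-|P\xi_k|^2\big),
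\end{aligned} \tag{6}
$$

where $\dot Q_{kk'}=\xi_k\cdot w_{k'}+w_k\cdot\xi_{k'}$. The last terms of (5) and (6) vanish when $N=K$.

We have $|F_k|^2=\sum_l\phi'(\rho_{kl})^2-h_k^2\le\sum_l\rho_{kl}^2(1-\rho_{kl}^2)\psi(\rho_{kl})^2$. Hence

$$
|F_k|\le\tfrac16\max_l\rho_{kl}^2\sqrt{1-\rho_{kl}^2}<0.065. \tag{7}
$$

When $N=K$, $|F_k|^2$ is the variance of $\psi(\rho_{kl})$ under the probabilities $\rho_{kl}^2$. Bounding it by the mean squared distance to the largest value gives

$$
|F_k|\le\psi(s_k)\sqrt{1-s_k^2},\qquad s_k=\max_l|\rho_{kl}|. \tag{8}
$$

### A.2 Study of the stable points: proof of Theorem 2

In Steps 1–5 the teacher is orthonormal with unit weights. Fix $0<\delta\le1/(10\sqrt K)$ and a $\tau$-stable student with $\tau\le c(\delta/K)^C$. We show that it lies within $C\sqrt K\delta$ of a copy of the teacher. By (7), we may use $|F_k+g_k|\le1/15$.

**Step 1. No output weight is small.** For free weights, $|V(w_i)|\le\tau$ and (4) give

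$$
a_i\le1+2\tau,\qquad \tfrac{12}{13}m_i-2\tau\le a_i+r_i\le\tfrac{13}{12}+2\tau. \tag{9}
$$

Suppose that $a_i<1/2$. Then $m_i-r_i\le0.58$. Choose a unit vector $v$ in the teacher's span that is orthogonal to the other $K-1$ student units, and put $\beta=v\cdot w_i$.

The inner product of (5) with $v$ gives $(1-m_i+\bar r_i)|\beta|\le1/15$, so $\beta^2\le0.026$. Move only unit $i$, with $\xi_i=v-\beta w_i$. Then $\dot Q_{ik}=-\beta Q_{ik}$ and $|P\xi_i|^2\ge1-2\beta^2$. Therefore

$$
\mathcal H(\xi)/a_i\le0.58+\tfrac16+\tfrac32r_i\beta^2-1+2\beta^2<-0.1,
$$

which contradicts stability. Thus $a_i\ge1/2$ for every $i$.

**Step 2. The student is close to the teacher's span.** This is a rank argument of the kind used in low-rank optimization [17].

Suppose that $d=\max_k|(I-P)w_k|>0$, attained at $k=i$. Put $n=(I-P)w_i/d$ and $z_k=w_k\cdot n$. Let $P'$ project onto a $K$-dimensional space containing all student units. Projections of equal rank satisfy $\|(I-P)P'\|=\|P(I-P')\|$. There is therefore a unit vector $v$, orthogonal to all $w_k$, with $|Pv|\ge d$.

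Take the inner product of (5) with $a_kz_kn$ and sum over $k$:

$$
z^\top\Gamma z+\sum_ka_km_kz_k^2\le2K\tau d.
$$

For $\xi_k=z_kv$ we have $\dot Q=0$, so $\mathcal H(\xi)\le2K\tau d-d^2\sum_ka_kz_k^2$. Since $\sum_ka_kz_k^2\ge d^2/2$, stability implies $d\le2(K\tau)^{1/3}$.

Replace each $w_k$ by $Pw_k/|Pw_k|$. The resulting student is $CK^C\tau^{1/3}$-stable. After renaming this tolerance $\tau$, we may assume $N=K$. By (9), or trivially for fixed weights,

$$
n_k:=a_k+r_k\ge0.92.
$$

**Step 3. The student is well conditioned.** We claim that the smallest eigenvalue $\lambda$ of $\sum_ka_kw_kw_k^\top$ exceeds $1/5$.

Suppose not. The singular value decomposition provides a unit vector $v$ and numbers $z_k$ such that

$$
\sum_ka_kz_k^2=1,\qquad \sum_ka_kz_kw_k=\sqrt\lambda\,v,\qquad \beta_k:=w_k\cdot v=\sqrt\lambda\,z_k.
$$

In particular $\sum_{k'}a_{k'}Q_{kk'}z_{k'}=\lambda z_k$. The inner product of (5) with $v$ reads

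$$
(a_k+\bar r_k-\lambda)\beta_k=\sum_{k'\ne k}a_{k'}\phi'(Q_{kk'})\beta_{k'}-(F_k+g_k)\cdot v.
$$

Apply this where $|\beta_k|$ is largest, using $\bar r_k-\sum_{k'\neq k}a_{k'}|\phi'(Q_{kk'})|\ge\frac{23}{24}r_k$. We obtain

$$
\max_k|\beta_k|\le\frac{1/15}{\frac{23}{24}\cdot0.92-0.2}<0.1.
$$

Now take $\xi_k=z_k(v-\beta_kw_k)$. For a pair $k,k'$, write $Q=Q_{kk'}$, $S=z_k^2+z_{k'}^2$ and $J=2z_kz_{k'}-QS$. Then $\lambda S\le0.02$, and

$$
\dot Q=\sqrt\lambda\,J,\qquad \ddot Q=2\xi_k\cdot\xi_{k'}-Q(|\xi_k|^2+|\xi_{k'}|^2)=(1-\lambda S)J.
$$

The teacher terms of (6) contribute at most $\max_k h_k$. Hence

$$
\mathcal H(\xi)\le\tfrac16+\tfrac12\sum_{k,k'}a_ka_{k'}\big[\kappa''(Q)\lambda J^2+\kappa'(Q)(1-\lambda S)J\big],
$$

where the diagonal terms vanish. Write $\langle n\rangle=\sum_ka_kz_k^2n_k\ge0.92$. The quadratic part of $\kappa$ contributes

$$
\tfrac12\sum_{k,k'}a_ka_{k'}\big[QJ+\lambda(4z_k^2z_{k'}^2-6z_kz_{k'}QS+2Q^2S^2)\big]
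\le(\lambda-\langle n\rangle)+2\lambda-6\lambda^2\sum_ka_kz_k^4+0.04\langle n\rangle.
$$

For the part $\phi$, use $|J|\le2S$ and $\phi'(Q)J\le(1-|Q|)|\phi'(Q)|S$. The bracket is at most $(0.04+\frac1{24})Q^2S$, so this part contributes at most $0.082\langle n\rangle$. Altogether

$$
\mathcal H(\xi)\le\tfrac16+3\lambda-0.878\langle n\rangle<-0.04.
$$

Since $\sum_k a_k|\xi_k|^2\le1$, this contradicts stability and proves the claim.

**Step 4. Bounds on the overlaps.** By Step 3, $|\sum_kt_kw_k|^2\ge\frac15\sum_kt_k^2/a_k$ for all real $t_k$. Applying this to (5) gives

$$
r_k\le\bar r_k\le5|F_k+g_k|^2\le\tfrac1{45},\qquad a_k\ge0.897. \tag{10}
$$

Fix a column $j$, and put $z_k=\rho_{kj}$ and $X=\sum_ka_kz_k^2$. Coordinate $j$ of (5) is

$$
(\Gamma z)_k=a_k\big(\phi'(z_k)+g_k\cdot e_j\big). \tag{11}
$$

Thus $z^\top\Gamma z\le X/6+2K\tau$. The definition of $\Gamma$ also gives

$$
z^\top\Gamma z\ge\Big|\sum_ka_kz_kw_k\Big|^2-X\max_k\big(a_k+\bar r_k+\tfrac16r_k\big)\ge X^2-1.027X.
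$$

It follows that

$$
X\le1.2\le1.34\,a_i\qquad\text{for every }i. \tag{12}
$$

**Step 5. Every unit specializes.** Call unit $k$ *aligned* if $1-s_k^2\le\delta^2$. Suppose that some unit is not aligned. Among those units choose the largest overlap $s=|\rho_{ij}|$, and change the sign of $w_i$ so that $\rho_{ij}=s$. Put

$$
\bar s=\sqrt{1-s^2}>\delta,\qquad \psi=\psi(s),\qquad z_k=\rho_{kj}.
$$

Note that $s\ge K^{-1/2}\ge10\delta$.

We first check that $|z_k|\le s$ for all $k$. The only possible exception is a unit $k$ aligned with $\pm e_j$. Such a unit would have $|Q_{ik}|\ge0.8s$, hence $r_k\ge s^2/2$. But (8) and (10) give $r_k\le5(\delta/6+\tau)^2<\delta^2$, a contradiction.

Let $\tilde w$ be the dual vector defined by $\tilde w\cdot w_k=\mathbf 1_{k=i}$. Write $\tilde w=w_i+b$, so that $b\perp w_i$. Since $\sum_ka_k(w_k\cdot b)^2=r_i$, Step 3 and (10) give $|b|\le5|F_i+g_i|$.

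For $0\le t\le s$ we have $t^2\sqrt{1-t^2}\le s/2$ and $\bar s\,t^2\sqrt{1-t^2}\le s\,t(1-t^2)\le0.385s$. Combining these with (7), (8) and the smallness of $\tau$,

$$
|b|\le0.42\,s,\qquad \bar s|b|\le s/3,\qquad r_i\le6\psi^2\bar s^2. \tag{13}
$$

The test direction is

$$
\xi_i=v:=e_j-sw_i,\qquad \xi_k=-z_k\tilde w\quad(k\ne i).
$$

It satisfies $\dot Q_{ik}=-sQ_{ik}$ for $k\neq i$, and $\dot Q_{kk'}=0$ for $k,k'\ne i$. Define

$$
A=\sum_{l\ne j}\rho_{il}\phi'(\rho_{il}),\qquad B=\frac1{a_i}\sum_{k\ne i}a_kz_k\phi'(z_k),\qquad D=\psi-h_i+\bar r_i.
$$

Since $s$ is the largest entry of row $i$, we have $h_i\le\psi$ and hence $D\ge0$. Also $h_i=s^2\psi+A$.

Let $z'$ be $z$ with entry $i$ set to zero. Up to errors $O(K\tau)$, Eq. (11) gives

$$
(\Gamma z')_i=a_isD,\qquad z'^\top\Gamma z'=a_i(B-s^2D).
$$

We now evaluate the three remaining sums in (6), each divided by $a_i$.

- Up to $O(K\tau)$, the first equals
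$$
(\psi-D)\bar s^2-2sD\,v\cdot b+(B-s^2D)(1+|b|^2)=\psi\bar s^2-s^2D-D|v+sb|^2+B(1+|b|^2).
$$
- The second is at most $s^2\bar r_i+\frac12\sum_{k\ne i}a_kQ_{ik}^4\le s^2\bar r_i+0.1\,\psi\bar s^4$. This uses (10), (13) and $\psi\le1/6$.
- In the third, which enters with a minus sign, keep only row $i$ and column $j$. By (4), it is at least $3\psi\bar s^4+3s^2A+3B(\tilde w\cdot e_j)^2$.

Since $\psi\bar s^2-s^2D+s^2\bar r_i=\psi\bar s^4+s^2A$, these estimates give

$$
\mathcal H(\xi)/a_i\le-1.9\,\psi\bar s^4+B\big[1+|b|^2-3(\tilde w\cdot e_j)^2\big]+CK\tau. \tag{14}
$$

By (13), $\tilde w\cdot e_j=s+b\cdot v\ge2s/3$, and the bracket is at most $1-1.15s^2$. By (12) and $|z_k|\le s$, we have $0\le B\le\psi\,(1.34-s^2)$. Finally,

$$
1.5\,\bar s^4-(1.34-s^2)(1-1.15s^2)=0.35\,\bar s^4-0.241\,\bar s^2+0.051>0,
$$

because the discriminant is negative. Hence (14) is at most

$$
-0.4\,\psi\bar s^4+CK\tau\le-0.4\,\gamma\delta^4/K+CK\tau.
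$$

Since $\sum_ka_k|\xi_k|^2\le3$, this contradicts stability.

All units are therefore aligned. By (10), they align with distinct teacher units. For free weights, $|V(w_k)|\le\tau$ and $r_k\le\delta^2$ give $|a_k-1|\le C\delta$.

**Step 6. Local convexity and perturbed teachers.** Let $\dot{\hat y}$ be the derivative of $\hat y$ in a direction $(\dot a,\xi)$. Keeping only its fourth Hermite component gives

$$
\mathbb E\,\dot{\hat y}^2\ge\frac\gamma4\Big\|\frac{d}{dt}\sum_ka_kw_k^{\otimes4}\Big\|_F^2. \tag{15}
$$

At a copy of the orthonormal teacher, the left side is the Hessian of $\mathcal R$. The squared norm on the right equals $|\dot a|^2+4|\xi|^2$.

A teacher satisfying the hypothesis of Theorem 2 is within $CK^C\tau_0$ of an orthonormal teacher with unit weights. By the derivative bounds, its risk has Hessian at least $\gamma/8$ on a ball of radius $\delta_0=cK^{-C}$ around each copy of that orthonormal teacher. For $\tau_0$ small enough, each ball contains a copy of the true teacher within $\delta_0/2$ of its center.

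Exchanging the two teachers changes $V$ by at most $CK^C\tau_0$ in $C^2$ norm, whatever the student. A $\tau$-stable student is thus $CK^C\tau_0$-stable for the orthonormal teacher. Choose $\delta=c\delta_0/\sqrt K$, and then choose $\tau_0$ small enough for Steps 1–5 to apply.

The student then lies in one of these balls. By strong convexity, its distance to the copy of the true teacher is at most $8|\operatorname{grad}\mathcal R|/\gamma\le C\sqrt K\tau$. ∎

### A.3 Time of escape: proof of Theorem 1

We may decrease $\delta$ so that $\delta\le\delta_0/2$. Let $g$ and $H$ be the gradient and Hessian of $\mathcal R$ on the product of spheres. We regard $H$ as a symmetric matrix that vanishes on normal directions.

Call a point *bad* if it is farther than $\delta/2$ from every copy of the teacher. By Theorem 2, there is $\tau\ge c(\delta/N)^C$ such that every bad point has $|g|>\tau$ or $\lambda_{\min}(H)<-\tau$.

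Below, $L=C(N/\delta)^C$ is a sufficiently large bound. In particular $L\ge1/\tau$ and $\mathbb E|G|^j\le L$ for $1\le j\le4$.

We have $\mathbb EG=g$, and the normalization in (2) agrees with a great circle to second order. One step $w\to w^+$ therefore satisfies

$$
\mathbb E\Phi(w^+)-\Phi(w)=-\eta\,d\Phi[g]+\tfrac12\eta^2\,\mathbb E\operatorname{Hess}\Phi[G,G]+O\big(L\|\Phi\|_{C^3}\eta^3\big). \tag{16}
$$

**Confinement.** We use the following lemma twice.

**Lemma 4.** *Suppose that $\|\Psi\|_{C^2}\le L$, and that $d\Psi[g]\ge1/L$ wherever $\Psi_0\le\Psi\le\Psi_0+1/L$. Starting from $\Psi\le\Psi_0$, the probability that $\Psi$ exceeds $\Psi_0+1/L$ within $M$ steps is at most $CL^C\eta^2$.*

*Proof.* Put $t=(\Psi-\Psi_0)_+$. Before the exit, Taylor's formula bounds the expected increment of $t^4$ by

$$
-4\eta t^3/L+CL^C(\eta^2t^2+\eta^4).
$$

Maximizing over $t\ge0$ gives a bound $CL^C\eta^4$. The stopped process therefore has $\mathbb Et^4\le CL^C\eta^2$ after $M$ steps. An exit requires $t^4\ge L^{-4}$, and Markov's inequality concludes. ∎

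**The student stays well conditioned in case (b).** Use the teacher's basis as coordinates, and let $W$ have rows $w_k$. Define

$$
\Psi_1=\sum_\lambda\big(|\lambda-1|-\tfrac12\big)_+^3,
$$

summed over the eigenvalues of $W^\top W$. Initially $\Psi_1=0$. Wherever $\Psi_1\le10^{-6}$, we have $\|Q-I\|\le0.51$. In this region $|Q_{kk'}|\le0.51$ for $k\ne k'$, and $r_k\le0.51^2$.

By (5), the gradient flow is $\dot W=-\Gamma W+\phi'(W)$, with $\phi'$ applied entrywise. Let $z,v$ be unit left and right singular vectors of $W$ for the singular value $\sqrt\lambda$. Then

$$
\frac{v^\top\frac{d}{dt}(W^\top W)\,v}{2\lambda}=1-\lambda+\Big[\sum_kz_k^2\bar r_k-\sum_{k\ne k'}\phi'(Q_{kk'})z_kz_{k'}\Big]-\sum_kz_k^2h_k+\frac{z^\top\phi'(W)v}{\sqrt\lambda}.
$$

By (4), the bracket lies in $[0,0.3]$. The absolute row sums of $\phi'(W)$ are at most $1/6$, and its absolute column sums are at most $1.51/6$. Thus $\|\phi'(W)\|\le\sqrt{1.51}/6$.

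The right side is consequently below $-0.03$ for $\lambda\in[1.5,1.51]$, and above $0.03$ for $\lambda\in[0.49,0.5]$. It follows that $d\Psi_1[g]\ge c\Psi_1$ in this region. By Lemma 4 with $\Psi_0=10^{-6}/2$, SGD keeps $\Psi_1\le10^{-6}$ for $M$ steps with probability at least $1-\delta/3$.

**The noise excites unstable directions.** Let $\xi$ be a unit eigenvector of $H$ with eigenvalue below $-\tau$. We claim that

$$
\mathbb E(\xi\cdot G)^2\ge1/L. \tag{17}
$$

In case (a), the added noise gives this at every point.

In case (b), we prove it in the region $\Psi_1\le10^{-6}$. Write $\xi_k=W^\top\xi_k'$. The tensor in (15) is the image of $4\sum_k\operatorname{Sym}(e_k^{\otimes3}\otimes\xi'_k)$ under $(W^\top)^{\otimes4}$. This sum has squared norm at least $4|\xi'|^2$, and $W$ is well conditioned. Hence $\mathbb E\dot{\hat y}^2\ge c$. Moreover,

$$
\mathbb E(\xi\cdot G)^2=\Delta\,\mathbb E\dot{\hat y}^2+\mathbb E\big[(\hat y-y)^2\dot{\hat y}^2\big].
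$$

This proves (17) if $\Delta>0$.

If $\sigma$ is a polynomial, we use the Carbery–Wright inequality [18]: a nonzero polynomial $f$ of degree at most $d$ in standard Gaussian variables satisfies $\mathbb P(|f|\le t\|f\|_2)\le Cd\,t^{1/d}$. Applying it to both factors shows that the last expectation is at least $c\mathcal R$. Also,

$$
-\tau>\mathcal H(\xi)\ge\mathbb E[(\hat y-y)\ddot{\hat y}]\ge-CN^C\sqrt{\mathcal R}.
$$

So $\mathcal R\ge c(\delta/N)^C$, which proves (17).

**A potential that decreases at every bad point.** Choose a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that vanishes on $[0,\infty)$ and equals one on $[-\sup\|H\|,-\tau]$. Put $u=\chi(H)g$.

We can take the derivatives of $\chi$ of each fixed order to be polynomially bounded. Differentiating $\chi(H)=\int\hat\chi(t)e^{itH}dt$ then shows that $\chi(H)$ and $u$ have $C^3$ norms at most $L$. The same bound holds for $\mathcal R$. Furthermore,

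$$
du[\xi]=\chi(H)H\xi+E[\xi],\qquad |E[\xi]|\le L|g||\xi|.
$$

Define

$$
\Phi=\mathcal R-\frac1{2L}\sqrt{\varrho^2+|u|^2},\qquad \varrho=\frac{\delta}{192L^6}.
$$

Since $\chi(H)Hg=Hu$ and $u\cdot Hu\le0$, we have $d\Phi[g]\ge|g|^2/2$. Differentiating twice gives

$$
\operatorname{Hess}\Phi[\xi,\xi]\le2L|\xi|^2-\frac{\varrho^2\,|du[\xi]|^2}{2L(\varrho^2+|u|^2)^{3/2}}.
$$

For $\eta\le c(\delta/N)^C$, Eq. (16) therefore yields

$$
\mathbb E\Phi(w^+)-\Phi(w)\le-\frac\eta2|g|^2+2L^2\eta^2-\frac{\eta^2\varrho^2\,\mathbb E|du[G]|^2}{4L(\varrho^2+|u|^2)^{3/2}}. \tag{18}
$$

Consider a bad point, with $\Psi_1\le10^{-6}$ in case (b). There are two possibilities.

- If $|g|\ge\varrho$, the first term of (18) is at most $-4L^2\eta^2/\delta$, by the smallness of $\eta$.
- If $|g|<\varrho$, then $|u|\le\varrho$ and $\lambda_{\min}(H)<-\tau$. By (17), $\mathbb E|du[G]|^2\ge\frac12L^{-3}-L^3\varrho^2\ge\frac14L^{-3}$. The last term of (18) is then at most $-\eta^2/(48L^4\varrho)=-4L^2\eta^2/\delta$.

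In both cases (18) is at most $-2L^2\eta^2/\delta$.

**Conclusion.** Let $T$ be the first time that the student is not bad or, in case (b), that $\Psi_1>10^{-6}$. The oscillation of $\Phi$ is at most $2L$. Optional stopping gives $\mathbb ET\le\delta/(L\eta^2)$, so $\mathbb P(T>M)\le\delta/3$.

Once the student is within $\delta/2$ of a copy of the teacher, apply Lemma 4 to the squared distance from that copy. Take $\Psi_0=\delta^2/4$, and cut the function off smoothly beyond distance $\delta$. The hypothesis of the lemma follows from the strong convexity in Step 6. The student leaves the ball of radius $\delta$ within $M$ further steps with probability at most $\delta/3$.

The three failure probabilities sum to at most $\delta$. ∎

### A.4 Spurious minima

Let $\hat y_0$ be a student whose residual field $V_0$ vanishes at all its units. Expanding the square shows that every student $\hat y$ satisfies

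$$
\mathcal R(\hat y)-\mathcal R(\hat y_0)=\sum_ka_kV_0(w_k)+\tfrac12\,\mathbb E(\hat y-\hat y_0)^2. \tag{19}
$$

Both constructions below split a unit into coinciding copies, a device that goes back to [19].

**A negative output weight.** For the student (3), $V_0(u)=-\kappa(u\cdot w_2^*)$. For a nearby student put $z_k=w_k\cdot w_2^*$. The first term of (19) is

$$
-\tfrac12\Big(2z_1^2-z_2^2+\sum_{k\ge3}z_k^2\Big)+o(|z|^2).
$$

In the second term, keep the tensor components of orders two and four that have exactly one index along $w_2^*$. They contribute

$$
\tfrac{1+\gamma}2\Big[(2z_1-z_2)^2+\sum_{k\ge3}z_k^2\Big]+o(|z|^2).
$$

The sum of the two quadratic forms is $(z_1-z_2)^2+\frac\gamma2[(2z_1-z_2)^2+\sum_{k\ge3}z_k^2]$, which is positive definite. Thus (3) is a local minimum, with risk $\kappa(1)/2$.

**Proof of Theorem 3.** We construct a trap for a linearly dependent teacher and then perturb the teacher.

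*Two orbits in dimension seven.* Let $E=\{v\in\mathbb R^8:\sum_iv_i=0\}$ and $\pi(v)=\sum_iv_i^4$. Define two sets of unit vectors in $E$:

- $\mathcal A$ consists of the 70 permutations of $(1,1,1,1,-1,-1,-1,-1)/\sqrt8$.
- $\mathcal B$ consists of the 56 permutations of $(5,5,5,-3,-3,-3,-3,-3)/\sqrt{120}$.

Both have second moment $I_E/7$. For $u\in E$,

$$
\mathbb E_{v\in\mathcal A}(u\cdot v)^4=\frac{135|u|^4-120\pi(u)}{2100},\qquad
\mathbb E_{v\in\mathcal B}(u\cdot v)^4=\frac{128|u|^4-96\pi(u)}{2100}. \tag{20}
$$

Indeed, the permutation-invariant quartic forms on $E$ are spanned by $|u|^4$ and $\pi$. Evaluating at $e_1-e_2$ and $e_1-\mathbf 1/8$ fixes the coefficients.

Every $v\in\mathcal B$ is a strict local minimum of $\pi$ on the unit sphere of $E$, with value $19/120$. It is critical because its entries take only two values. Its Hessian in a tangent direction $\xi$ is

$$
12\sum_iv_i^2\xi_i^2-4\pi(v)|\xi|^2\ge\tfrac{32}{120}|\xi|^2.
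$$

*The teacher and the student.* For $m=4^j$, there are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$ [20]. Let $\mathcal D$ be their union, so $|\mathcal D|=m(m+2)/2$.

The mean of $(\omega\cdot\omega')^4$ over ordered pairs in $\mathcal D$ is $3/(m(m+2))$, the same as for the uniform measure on the sphere. The difference of these two means is the squared distance between the fourth moment tensors. Hence $\mathcal D$ has the second and fourth moments of the uniform measure.

Embed $E\otimes\mathbb R^m$ in $\mathbb R^N$. Let the teacher $y_0$ have unit weights and the $K=70|\mathcal D|$ directions

$$
v\otimes O_v\omega,\qquad v\in\mathcal A,\ \omega\in\mathcal D,
$$

where the $O_v$ are rotations. For independent uniform rotations, concentration on the sphere and a union bound make all overlaps smaller than $C\sqrt{\log m/m}$ with positive probability. Fix such rotations.

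Let the student $\hat y_0$ have the $56|\mathcal D|\le K$ directions $v\otimes\omega$, with $v\in\mathcal B$ and $\omega\in\mathcal D$. Give them equal weights with total $tK$.

*The residual field.* For a unit vector $u\in\mathbb R^N$, view its component in $E\otimes\mathbb R^m$ as an $8\times m$ matrix $X$. Put

$$
Y=XX^\top,\qquad q(Y)=\tfrac13\big[(\operatorname{tr}Y)^2+2\operatorname{tr}Y^2\big].
$$

The mean of $(v^\top X\omega)^4$ over $\omega$ is $3(v^\top Yv)^2/(m(m+2))$. Polarizing (20) therefore gives

$$
V_0(u)=\alpha_2(t-1)\operatorname{tr}Y+\alpha_4\Big[(120-96t)\sum_iY_{ii}^2-(135-128t)\,q(Y)\Big],
$$

where $\alpha_2,\alpha_4>0$ do not depend on $t$.

Choose $t$ so that $\alpha_2(t-1)=\alpha_4(116-112.8\,t)$. Then $1<t<116/112.8$, and

$$
\frac{V_0(u)}{\alpha_4}=(116-112.8\,t)\big[\operatorname{tr}Y-q(Y)\big]+(120-96t)\Big[\sum_iY_{ii}^2-\tfrac{19}{120}q(Y)\Big]. \tag{21}
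$$

Both coefficients are positive. Both brackets vanish on $\mathcal Z=\{v\otimes\omega:v\in\mathcal B,\ |\omega|=1\}$, which contains the units of $\hat y_0$.

For $u$ near $\mathcal Z$, write $Y=\lambda vv^\top+Y'$, where $\lambda$ is the top eigenvalue, $Y'\succeq0$ and $Y'v=0$. Here $v$ is a unit vector of $E$ near $\mathcal B$, $\lambda$ is near one, and $\operatorname{tr}Y'\le1-\lambda$.

The first bracket of (21) is at least $\frac23\lambda(1-\lambda)$. The second is at least

$$
\lambda^2\big(\pi(v)-\tfrac{19}{120}\big)+2\lambda\big(\min_iv_i^2-\tfrac{19}{360}\big)\operatorname{tr}Y'-(\operatorname{tr}Y')^2.
$$

On $\mathcal B$ we have $\min_iv_i^2=27/360$. There is therefore a compact neighborhood $\mathcal U$ of $\mathcal Z$ in the unit sphere such that $V_0>0$ on $\mathcal U\setminus\mathcal Z$. In particular $V_0\not\equiv0$, so $\hat y_0$ has positive risk.

*Perturbing the teacher.* Let $y$ be any teacher with $\|y-y_0\|_{L^2}\le\iota$, and let $p\ge K$. Minimize its risk over students with $a_k\ge0$ and $w_k\in\mathcal U$. A minimizer $\hat y$ exists, because the risk is coercive in nonnegative weights.

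The student $\hat y_0$ is admissible, so $\|\hat y-y_0\|\le\|\hat y_0-y_0\|+2\iota$. Equation (19) for the teacher $y_0$, together with $V_0\ge0$ on $\mathcal U$, gives $\|\hat y-\hat y_0\|^2=O(\iota)$. The residual field $V$ of $\hat y$ therefore converges uniformly to $V_0$ as $\iota\to0$, and this convergence is uniform in $p$.

For small $\iota$, we thus have $V>0$ on $\partial\mathcal U$, and $\hat y$ has positive risk. Every unit with positive weight satisfies $V(w_k)=0$, so it lies in the interior of $\mathcal U$. Move each unit with zero weight onto a unit with positive weight and split that weight, which leaves $\hat y$ unchanged.

All weights are now positive and no constraint is active. The resulting student is a local minimum of the unconstrained risk.

This holds for every teacher in a neighborhood of $y_0$. Since $N\ge K$, linearly independent directions form an open dense subset of that neighborhood, and they can be chosen with $a_l^*=1$. The overlap bound persists if the neighborhood is small enough. ∎
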